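# The Linkage Matters: Differentially Private Agglomerative Clustering from Pairwise Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Under ρ-distance differential privacy, perturbing the distance matrix lets one run single, complete or average linkage with the same per-merge error, $\tilde O(\rho\sqrt n/\varepsilon)$. We ask whether the three linkages really have the same price of privacy, and show that all three behave differently. For average linkage we determine the optimal error up to a constant factor. It is $\Theta(\rho\log^2 n/\varepsilon)$ under pure privacy and $\Theta(\rho\log n\log\log n/\varepsilon)$ when $\delta=\varepsilon/\mathrm{poly}(n)$. Complete linkage requires error $\Omega(\rho\sqrt n/\varepsilon)$, but any fixed multiplicative slack $1+\eta$ makes the error polylogarithmic. Single linkage requires error $\Omega(\rho\sqrt n/\varepsilon)$ for every fixed slack below 2, and has polylogarithmic error at slack exactly 2. All the algorithms run in polynomial time. No post-processing of the Gaussian-perturbed matrix achieves any of the polylogarithmic bounds.

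## 1 Introduction

Agglomerative clustering turns a table of distances into a tree. It starts from singletons and repeatedly joins the two closest clusters. A *linkage* specifies what closest means: single linkage uses the smallest distance between two clusters, complete linkage the largest, and average linkage the mean. The choice is usually made according to the shape of the clusters one hopes to find. Here we study how it affects privacy.

Anonymous (2027) adapts the distance-based privacy of Epasto et al. (2023) to inputs given only as a distance matrix. That work adds Gaussian noise to every entry and solves downstream problems by post-processing. Its Theorem 9 treats the three linkages together: with constant probability, every merge is within $O(\rho\sqrt{n\log(1/\delta)\log n}/\varepsilon)$ of the best available merge. To our knowledge this is the best known guarantee, and no lower bound on the per-merge error has been proved. This leaves a basic question: *is one linkage easier to make private than another?*

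**Privacy model.** Let $\mathcal M_n$ be the convex cone of pseudometric distance matrices on $[n]$.

**Definition 1.1** (Distance-based privacy; Anonymous, 2027). Matrices $D,D'\in\mathcal M_n$ are *ρ-neighbors at $i$* if they agree outside row and column $i$ and $\|D-D'\|_\infty\le\rho$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

**Error of a merge.** Fix a linkage $\lambda_D$. A *hierarchy* is a sequence of merges $(A_t,B_t)$, $1\le t<n$, starting from singletons. Let $g_t$ be the smallest linkage between two clusters present just before merge $t$. The hierarchy is *$(\alpha,E)$-approximate* if

$$\lambda_D(A_t,B_t)\le\alpha g_t+E\qquad\text{for every }t.$$

Taking $\alpha=1$ gives the per-merge error of Anonymous (2027). Taking $E=0$ gives the usual non-private notion (Lavastida et al., 2021; Dhulipala et al., 2022). Let $E^*(\alpha)$ be the infimum of all $E$ for which some $(\varepsilon,\delta)$-DP algorithm is $(\alpha,E)$-approximate with probability at least $2/3$ on every input.

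Throughout, $n$ is sufficiently large, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/n$. Set

$$\kappa=\min\{n,\lceil\ln(\varepsilon/\delta)\rceil\}.$$

Thus $\ln n\le\kappa\le n$, with $\kappa=n$ under pure privacy ($\delta=0$).

**Our contributions.** Our first result settles average linkage over this whole range of $\delta$.

**Result 1** (Informal of Theorems 2 and 3). For average linkage,
$$E^*(1)=\Theta\Big(\frac\rho\varepsilon\log n\,\log\kappa\Big).$$

The other two linkages do need polynomial error. They differ in how much multiplicative slack removes it.

**Result 2** (Informal of Theorems 4–7).

- For complete linkage, $0\le\eta\le1$ and $n_\eta=\min\{n,1/\eta\}$, we have $E^*(1+\eta)=\tilde\Theta\big(\frac\rho\varepsilon\sqrt{n_\eta\min\{n_\eta,\kappa\}}\big)$.
- For single linkage, $E^*(\alpha)=\tilde\Theta\big(\frac\rho\varepsilon\sqrt{n\kappa}\big)$ for every fixed $1\le\alpha<2$, while $E^*(2)=O\big(\frac\rho\varepsilon\log^2n\big)$.

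| Linkage | $\alpha=1$ | Fixed $1<\alpha<2$ | $\alpha\ge2$ |
|---|---|---|---|
| Average | $\Theta(\log n\log\kappa)$ | $O(\log n\log\kappa)$ | $O(\log n\log\kappa)$ |
| Complete | $\tilde\Theta(\sqrt{n\kappa})$ | $O(\log^4n)$ | $O(\log^4n)$ |
| Single | $\tilde\Theta(\sqrt{n\kappa})$ | $\tilde\Theta(\sqrt{n\kappa})$ | $O(\log^2n)$ |

Table 1: $E^*(\alpha)$ in units of $\rho/\varepsilon$. Tildes in our results hide only powers of $\log n$. Every entry is $\Omega(\log n)$.

**Techniques.** We add noise to the merge decisions instead of the matrix. As in the sparse vector technique (Dwork et al., 2009; Kaplan et al., 2021), a point then pays only for the merges in which it takes part. In average linkage its $j$-th merge costs at most $1/j$, and the harmonic sum gives the factor $\log\kappa$. For the other linkages we use the slack to limit the number of merges charged to any point. The lower bounds encode many selection problems in a single row of the matrix. Appendix A discusses the origins of these ideas.

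## 2 Preliminaries

We use post-processing and basic adaptive composition (Dwork & Roth, 2014). We also use that a symmetric matrix with zero diagonal and all other entries in an interval $[L,2L]$ belongs to $\mathcal M_n$.

**Proposition 2.1** (Group privacy). *Let $D,D'\in\mathcal M_n$ agree outside one row and column, with $\|D-D'\|_\infty\le h\rho$ for an integer $h\ge1$. Every $(\varepsilon,\delta)$-DP algorithm satisfies*
$$\Pr[\mathcal A(D)\in S]\le e^{h\varepsilon}\big(\Pr[\mathcal A(D')\in S]+\delta/\varepsilon\big).$$

This follows by cutting the segment from $D$ to $D'$ into $h$ equal steps, all of which lie in $\mathcal M_n$.

**Proposition 2.2** (Dwork et al., 2010). *If densities $p,q$ satisfy $|\ln(p/q)|\le a\le1$ everywhere, then $\mathbb E_p\ln(p/q)\le a(e^a-1)\le2a^2$.*

The first merge alone gives two useful lower bounds.

**Proposition 2.3.** *For each of the three linkages and every $\alpha\ge1$:*

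*(a) $E^*(\alpha)=\Omega(\rho\log n/\varepsilon)$.*

*(b) Suppose an algorithm sees only the entries $D_{ij}$, $i<j$, with independent $\mathcal N(0,\sigma^2)$ noise added. If it is $(\alpha,E)$-approximate with probability at least $2/3$ on every input, then $E\ge\sigma/2$.*

*Proof.* For $L>E$, let $D^0$ have all distances equal to $L$. Obtain $D^j$ by lowering the distance between $1$ and $j$ to zero. On $D^j$, an $(\alpha,E)$-approximate hierarchy must begin by merging $1$ and $j$.

For (a), take $L=h\rho$ with $h=\lfloor E/\rho\rfloor+1$. Some such first merge has probability at most $1/(n-1)$ on $D^0$. Proposition 2.1 gives $2/3\le2e^{h\varepsilon}/(n-1)$, which proves the claim.

For (b), suppose $E<\sigma/2$ and take $L=\sigma/2$. The noisy versions of $D^2$ and $D^3$ have total variation distance at most $L/(\sigma\sqrt\pi)<1/3$. Yet they produce disjoint events with probability at least $2/3$ each, a contradiction. □

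The release of Anonymous (2027) has $\sigma=\Omega(\rho\sqrt n/\varepsilon)$, so improving on $\sqrt n$ requires a different mechanism.

## 3 Private Greedy Selection

All our algorithms are instances of one mechanism. It keeps its accounts using *tokens*, which in the simplest case are the current clusters.

**Definition 3.1** (Greedy process). A token is a pair $(A,r)$ with $\emptyset\ne A\subseteq[n]$ and $r\in\mathbb N$. The points of $A$ *hold* it. A greedy process has at most $n^2$ rounds, each announcing a winning candidate and a real number. The transcript $h$ of earlier announcements determines whether the process stops. If it continues, $h$ also determines:

- the live tokens, whose sets partition $[n]$;
- between $1$ and $\binom n2$ candidates, each *carrying* two live tokens;
- a score function $D\mapsto s_h(c,D)$ for every candidate $c$.

After each round, the winner's two tokens are replaced by tokens that have never been live. The other tokens remain live.

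The process has *profile* $(w_1,\dots,w_K)$, with $K\le n$, if the following holds in every round of every possible transcript. Each point $i$ holds its $j$-th token for some $j\le K$. Passing to a ρ-neighbor at $i$ changes the scores of candidates carrying that token by at most $\rho w_j$, and changes no other score.

> **Algorithm 1.** `DP-Greedy`
>
> **Input:** $D$ and a greedy process with profile $w$.
>
> 1. Set $W=\sum_{j\le\kappa}w_j+\big(\kappa\sum_{j>\kappa}w_j^2\big)^{1/2}$, where $w_j=0$ for $j>K$. Set $b=12\rho W/\varepsilon$.
> 2. When a token $\tau$ becomes live, draw $\xi_\tau\sim\mathrm{Lap}(b)$ and keep it secret.
> 3. In each round, give a candidate $c$ carrying $\tau,\tau'$ the noisy score $s_h(c,D)+\xi_\tau+\xi_{\tau'}+\nu$. Here $\nu\sim\mathrm{Lap}(b)$ is fresh for each candidate and round.
> 4. Announce the candidate with the smallest noisy score, together with that score.

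**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. For $0<\beta<1$, with probability at least $1-\beta$ every noisy score is within*
$$N=\frac{36\rho W}{\varepsilon}\ln\frac{n^4}\beta$$
*of its true score. On this event, each winner's true score exceeds the minimum in its round by at most $2N$.*

*Proof.* At most $n^4$ Laplace variables are drawn. With probability at least $1-\beta$, all have magnitude at most $b\ln(n^4/\beta)=N/3$. This proves accuracy.

For privacy, fix neighbors $D,D'$ at $i$. Draw all token noises in advance and condition on those of the tokens $(A,r)$ with $i\notin A$. It suffices to prove privacy under this conditioning. Call the rounds in which $i$ holds its $j$-th token *epoch $j$*.

**One epoch.** Condition also on the transcript before epoch $j$. The noise $\xi$ of the new token $\tau$ of $i$ has not yet been used, so it still has the Laplace density $f$. Let $\bar F(z)=\Pr[\nu>z]$. Let $a_t(c)$ be the score of $c$ in round $t$ plus its two token noises. An epoch with announcements $(c_t,v_t)_t$ has density

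$$p_D=\int f(\xi)\prod_t\Big[f\big(v_t-a_t(c_t)\big)\prod_{c\ne c_t}\bar F\big(v_t-a_t(c)\big)\Big]\,d\xi .$$

Replace $D$ by $D'$ and $\xi$ by $\xi+\rho w_j$. For candidates carrying $\tau$, this increases $a_t(c)$ by an amount in $[0,2\rho w_j]$. The other values $a_t(c)$ are unchanged. Hence no factor $\bar F$ decreases.

The factor $f(\xi)$ falls by a factor of at most $e^{\rho w_j/b}$. At most one winner in the epoch carries $\tau$, and its density falls by a factor of at most $e^{2\rho w_j/b}$. Applying the same argument with $D$ and $D'$ exchanged, the loss $\mathcal L_j=\ln(p_D/p_{D'})$ satisfies

$$|\mathcal L_j|\le\varepsilon_j:=\frac{3\rho w_j}b=\frac{\varepsilon w_j}{4W}.$$

**Summing over epochs.** The total loss is $\mathcal L=\sum_j\mathcal L_j$, where absent epochs contribute zero. The first $\kappa$ epochs contribute at most $\varepsilon/4$. If $\kappa=n$, there are no others, and the algorithm is purely private.

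Otherwise $\kappa\ge\ln(\varepsilon/\delta)$. Put $V=\sum_{j>\kappa}\varepsilon_j^2\le\varepsilon^2/(16\kappa)$. By Proposition 2.2, the conditional means of the later losses on input $D$ sum to at most $2V\le\varepsilon/4$. The Azuma–Hoeffding inequality gives, for $y\ge0$,

$$\Pr[\mathcal L\ge\varepsilon+y]\le\exp\big(-8\kappa(\varepsilon/2+y)^2/\varepsilon^2\big)\le e^{-2\kappa-8\kappa y/\varepsilon}.$$

Therefore every event $S$ satisfies
$$\Pr_D[S]-e^\varepsilon\Pr_{D'}[S]\le\mathbb E(1-e^{\varepsilon-\mathcal L})_+\le\mathbb E(\mathcal L-\varepsilon)_+\le\varepsilon e^{-2\kappa}\le\delta.\qquad\square$$

For the profile consisting of $K$ ones, the definition of $W$ gives

$$W\le2\sqrt{K\min\{K,\kappa\}}.\tag{1}$$

## 4 DP Average Linkage

### 4.1 Upper Bound

> **Algorithm 2.** `DP-HAC`
>
> Run Algorithm 1 with one token for each current cluster. The candidates are the pairs of current clusters, scored by $\lambda_D$. Merge the winning pair, and stop when one cluster remains.

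**Theorem 2.** *For average linkage, Algorithm 2 with profile $w_j=1/j$, $j\le n$, is $(\varepsilon,\delta)$-DP and uses $O(n^3)$ arithmetic operations and noise draws. With probability at least $1-\beta$, it is $(1,E)$-approximate with*
$$E=O\Big(\frac\rho\varepsilon\log\kappa\,\log\frac n\beta\Big),$$
*and each announced score is within $E$ of the true linkage of that merge.*

*Proof.* Let $i\in A$. Moving $i$ changes at most $|B|$ of the $|A||B|$ distances between $A$ and $B$. It therefore changes their mean by at most $\rho/|A|$. Linkages between clusters not containing $i$ are unchanged. The $j$-th cluster containing $i$ has at least $j$ points, so the profile is valid.

Since $\sum_{j>\kappa}j^{-2}\le1/\kappa$, we have $W\le\ln\kappa+2$. Now apply Theorem 1. Maintaining the table of linkages takes $O(n^2)$ operations per round. □

For single and complete linkage, the profile of $n$ ones is valid. By (1), Algorithm 2 then gives

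$$E=O\Big(\frac\rho\varepsilon\sqrt{n\kappa}\,\log\frac n\beta\Big).\tag{2}$$

**Remark 1.** Weighted average linkage is defined by $\lambda(A\cup B,C)=(\lambda(A,C)+\lambda(B,C))/2$. It has profile $w_j=2^{1-j}$, so its error is $O(\rho\log(n/\beta)/\varepsilon)$ under pure privacy. The proof of Proposition 2.3(a) shows that this is optimal for constant $\beta$.

### 4.2 Lower Bound

We now show that the harmonic sum is unavoidable.

**Theorem 3.** *For average linkage, $E^*(1)=\Omega(\rho\log n\log\kappa/\varepsilon)$.*

**A selection problem.** The input $x$ has $k$ blocks of $M$ integers, with $x_{m,a}\in\{0,\dots,T_m\}$. A *selector* returns an index $J_m\in[M]$ for each block $m$. It *succeeds* if $x_{m,J_m}\ge1$ in every block that contains the value $T_m$. Two inputs are neighbors if $\|x-x'\|_\infty\le1$. Write $H_k=\sum_{m\le k}1/m$.

**Lemma 4.1.** *Let $\kappa\ge15$ and let $T\ge1$ be an integer. In each of the following cases, no $(1,e^{2-\kappa})$-DP selector succeeds with probability at least $2/3$ on every input.*

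*(a) $k\le\kappa$, $H_k\ge16$, $M\ge100$, $T_m=mT$, and $T\le H_k\ln M/48$.*

*(b) $M=2$, $T_m=T$, and $T\le\sqrt{k\min\{k,\kappa\}}/3456$.*

The proof is in Appendix B.

**From hierarchies to selectors.** All three of our hard instances have the following form. Set
$$u=\rho\lfloor1/\varepsilon\rfloor\ge\frac\rho{2\varepsilon},\qquad G=uT.$$
The metric $D_x$ has a hub $p$, points $s_{m,a}$ for $m\in[k]$ and $a\in[M]$, and padding points that bring the total to $n$. The only entries that depend on $x$ are
$$D_x(p,s_{m,a})=c_m-ux_{m,a},$$
for constants $c_m$.

Given a hierarchy on $D_x$, let $J_m$ index the first point of block $m$ to join the cluster of $p$, breaking ties by index. By Proposition 2.1, an $(\varepsilon,\delta)$-DP clustering algorithm gives a $(1,e\delta/\varepsilon)$-DP selector. Since $e\delta/\varepsilon\le e^{2-\kappa}$, Lemma 4.1 applies to it.

*Proof of Theorem 3.* Take $k=\min\{\kappa,\lfloor\sqrt n\rfloor\}$, $M=\lfloor(n-1)/k\rfloor$, $T=\lfloor H_k\ln M/48\rfloor$ and $T_m=mT$. For large $n$ these satisfy Lemma 4.1(a).

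**The hard instance.** Let $L=3k^2G$ and
$$y_{m,a}=ux_{m,a}+2kG(k+1-m).$$
Since $0\le ux_{m,a}\le kG$, we have $2kG\le y_{m,a}\le L$. Set $D_x(p,s_{m,a})=3L-y_{m,a}$. Distinct points of the same block are at distance $4L$, and all remaining pairs are at distance $3L$. All distances lie in $[2L,4L]$, so $D_x$ is a metric.

**The first $k$ merges.** Consider a $(1,E)$-approximate hierarchy with $E<G$. We claim that before merge $m\le k$, the hub's cluster $A$ consists of $p$ and one point from each earlier block, and all other clusters are singletons. This holds for $m=1$. If it holds for $m$, then $|A|=m$ and the linkages are as follows.

- Two singletons other than the hub have linkage at least $3L$. The linkage of $A$ to a padding point is $3L$.
- For a remaining point $s_{j,a}$ with $j<m$, the linkage to $A$ is $3L+(L-y_{j,a})/m\ge3L$.
- For $j\ge m$, the linkage of $s_{j,a}$ to $A$ is $3L-y_{j,a}/m$.

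Every $y$-value in block $m$ is at least $2kG$ and exceeds every $y$-value in later blocks by at least $kG$. So each linkage between $A$ and a point of block $m$ is at least $G$ below every linkage of another kind. Merge $m$ must therefore join $A$ to a point of block $m$. This proves the claim.

If block $m$ contains the value $T_m$, choosing a point of value zero has error $uT_m/m=G>E$. Hence the selector succeeds whenever the hierarchy is $(1,E)$-approximate. Lemma 4.1 now gives $E^*(1)\ge G$. Finally, $\ln M=\Omega(\log n)$ and $H_k=\Omega(\log\kappa)$. □

## 5 DP Complete Linkage

Recall that $n_\eta=\min\{n,1/\eta\}$, with $n_0=n$.

### 5.1 Upper Bound

A maximum does not dilute the influence of a point. We therefore limit the depth of the tree by slightly favoring small clusters.

**Theorem 4.** *For complete linkage and $0\le\eta\le1$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that, with probability at least $1-\beta$, is $(1+\eta,E)$-approximate with*
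$$E=O\Big(\frac\rho\varepsilon\sqrt{n_\eta\min\{n_\eta,\kappa\}}\,\log^3n\,\log\frac n\beta\Big).$$

For $\eta<1/n$ this follows from (2). Otherwise set
$$\gamma=\log_n(1+\eta),\qquad\zeta=2^\gamma-1,\qquad K=\Big\lceil3+2\log_2n+\frac{3\ln(5n)}\zeta\Big\rceil.$$
Then $\eta/(3\ln n)\le\zeta\le\eta$ and $K=O(n_\eta\log^2n)$.

> **Algorithm 3.** Private complete linkage with slack
>
> Each phase uses parameters $\varepsilon/2,\delta/2,\beta/2$, which leaves $\kappa$ unchanged. Let $N$ be the bound of Theorem 1 for the profile of $\min\{K,n\}$ twos. Set $\Lambda=4N/\zeta$.
>
> 1. Run Algorithm 2 with this profile and the scores
> $$s(A,B)=(\lambda_D(A,B)+\Lambda)(|A|+|B|)^\gamma.$$
> Stop after a merge if its noisy score exceeds $4n\Lambda$, or if some point has now taken part in $K$ merges.
> 2. Finish the hierarchy from the current partition using Algorithm 2 with scores $\lambda_D$ and the profile of $n$ ones.

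*Proof of Theorem 4.* Since $(|A|+|B|)^\gamma\le1+\eta\le2$, the stopping rule makes the first profile valid for every transcript. Privacy follows from Theorem 1 and composition. For the rest of the proof, assume the accuracy events of both phases.

**The cap $K$ is not reached.** Let $\mu_t\ge\Lambda$ be the smallest true score in round $t$ of the first phase. Enlarging clusters can only increase complete linkage and size, so $\mu_t$ is nondecreasing. In every round but the last, $\mu_t\le4n\Lambda+N\le5n\Lambda$.

Suppose a point takes part in $h$ merges, in rounds $t_1<\dots<t_h$. Write its successive clusters as $A_{j+1}=A_j\cup B_j$. Each $j\le h-2$ is of one of two kinds.

If $|B_j|+|B_{j+1}|\ge|A_j|$, then $|A_{j+2}|\ge2|A_j|$. This happens at most $\log_2n$ times for each parity of $j$.

Otherwise $|A_{j+2}|>2(|B_j|+|B_{j+1}|)$. Choose a cluster $C\subseteq B_{j+1}$ that is present in round $t_j$. The pair $(B_j,C)$ is a candidate in that round, and $\lambda_D(B_j,C)\le\lambda_D(A_{j+1},B_{j+1})$. Hence

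$$\mu_{t_j}\le s(B_j,C)\le2^{-\gamma}s(A_{j+1},B_{j+1})\le\frac{\mu_{t_{j+1}}+2N}{1+\zeta}.$$

As $2N=\zeta\Lambda/2\le\zeta\mu_{t_j}/2$, it follows that $\mu_{t_{j+1}}\ge(1+\zeta/2)\mu_{t_j}$. Since $\ln(1+\zeta/2)\ge\zeta/3$, this happens at most $3\ln(5n)/\zeta$ times. Adding the two counts gives $h<K$.

**Error in the first phase.** Each winner satisfies
$$\lambda_D(A_t,B_t)+\Lambda\le\mu_t+2N\le(1+\eta)(g_t+\Lambda)+2N.$$
The additive error is thus at most $\eta\Lambda+2N=O(N\log n)$. By (1) and the bound on $K$, this has the stated order.

**Error in the second phase.** If any merges remain, the last winning noisy score of the first phase exceeded $4n\Lambda$. In that round $2(g_t+\Lambda)+N>4n\Lambda$, so $g_t\ge n\Lambda$. This persists because $g_t$ is nondecreasing.

The first phase has $W\ge2$ and the second has $W\le2n$. So the second phase has noise bound at most $nN$. Its merges have error at most $2nN\le\eta n\Lambda\le\eta g_t$, which the slack absorbs. □

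### 5.2 Lower Bound

**Theorem 5.** *For complete linkage and $0\le\eta\le1$,*
$$E^*(1+\eta)=\Omega\Big(\frac\rho\varepsilon\sqrt{n_\eta\min\{n_\eta,\kappa\}}\Big).$$

*Proof.* Use the reduction of Section 4.2 with $k=\lfloor n_\eta/24\rfloor$, $M=2$ and $T_m=T=\lfloor\sqrt{k\min\{k,\kappa\}}/3456\rfloor$. If $T=0$, then $n_\eta$ is bounded by a constant and Proposition 2.3(a) suffices. Assume $T\ge1$.

**The hard instance.** Let $L=(4k+2)G$ and set

$$\begin{aligned}
D_x(p,s_{m,a})&=L+4mG-ux_{m,a},\\
D_x(s_{m,1},s_{m,2})&=L+(4m+1)G,\\
D_x(s_{m,a},s_{j,a'})&=L+(4m+2)G\qquad(m<j).
\end{aligned}$$

Padding points are at distance $2L$ from all other points. All distances lie in $[L,2L]$. If $E<G/2$, every merge of a $(1+\eta,E)$-approximate hierarchy exceeds $g_t$ by at most $2\eta L+E<G$.

Suppose inductively that the hub's cluster $A$ consists of $p$ and all blocks before $m$, and that the other clusters are singletons. Distances from earlier blocks to block $m$ are at most $L+(4m-2)G$. Therefore
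$$\lambda_{D_x}(A,\{s_{m,a}\})=D_x(p,s_{m,a})\in[L+(4m-1)G,\ L+4mG].$$
All other linkages are at least $L+(4m+1)G$. So the next merge joins $A$ to a point of block $m$. If the block contains the value $T$, the chosen point cannot have value zero, since that would have error $G$.

After this merge, the other point of block $m$ has linkage $L+(4m+1)G$ to the hub's cluster. All other linkages are at least $L+(4m+2)G$. That point is therefore absorbed next, which completes the induction.

The selector thus succeeds, and Lemma 4.1(b) gives $E^*(1+\eta)\ge G/2$. □

## 6 DP Single Linkage

### 6.1 Upper Bound

A single-linkage merge is witnessed by one pair of points, and only those two points need to pay for it. We privately build a graph of logarithmic degree that contains enough witnesses.

> **Algorithm 4.** Private single linkage with slack 2
>
> Steps 1 and 2 form one run of Algorithm 1 with $\delta=0$. Each point has its own token. Candidates are pairs of points, scored by their distance. The profile consists of $5\lfloor\log_2n+1\rfloor$ ones.
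>
> 1. Set $V_1=[n]$. For $r=1,2,\dots$, while $V_r\ne\emptyset$:
>    - Start with the empty forest $F_r$ on $V_r$. The candidates are the pairs in different components of $F_r$ whose endpoints both have degree less than 4 in $F_r$. Add winners to $F_r$ until no candidate remains.
>    - Let $V_{r+1}$ be the points of degree 4 in $F_r$. Call $U_r=V_r\setminus V_{r+1}$ a *layer*.
> 2. For each pair of layers $U_r,U_{r'}$ with $r<r'$, build a matching between them. The candidates are the pairs in $U_r\times U_{r'}$ with neither endpoint yet in this matching. Add winners until no candidate remains.
> 3. Let $\Gamma$ be the multigraph of all winners, weighted by their announced scores. Output the merges made by Kruskal's algorithm on $\Gamma$.

**Theorem 6.** *Algorithm 4 is $(\varepsilon,0)$-DP and runs in polynomial time. With probability at least $1-\beta$, it is $(2,E)$-approximate for single linkage with*
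$$E=O\Big(\frac\rho\varepsilon\log n\,\log\frac n\beta\Big).$$

*Proof.* The forest $F_r$ has fewer than $|V_r|$ edges, so $|V_{r+1}|<|V_r|/2$. There are therefore $R\le\log_2n+1$ layers. Each point belongs to at most $4R$ forest edges and $R-1$ matching edges, whatever the noise. Thus the profile is valid and there are $O(n\log n)$ rounds. Theorem 1 gives privacy and a noise bound $N=O(\rho\log n\log(n/\beta)/\varepsilon)$.

Assume its accuracy event. We claim that any two points $x,y$ are joined in $\Gamma$ by a path whose edges have weight at most $2D(x,y)+3N$.

First let $x,y$ lie in the same layer $U_r$. Neither ever reaches degree 4 in $F_r$, so $\{x,y\}$ remains a candidate until they are connected. Every winner up to that moment has noisy score at most $D(x,y)+N$. This gives a path with all weights at most $D(x,y)+N$.

Now let them lie in different layers, and consider the matching between those layers. The pair $\{x,y\}$ remains a candidate until one endpoint is matched. By symmetry, say that $x$ is matched at that moment to $y'$, where possibly $y'=y$. This edge has weight at most $D(x,y)+N$, so $D(x,y')\le D(x,y)+2N$. By the triangle inequality,
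$$D(y',y)\le2D(x,y)+2N.$$
The points $y'$ and $y$ share a layer, so the first case completes the path and proves the claim.

Before merge $t$, choose $x,y$ in different clusters with $D(x,y)=g_t$. Some edge of their path joins two different clusters. Kruskal's algorithm therefore chooses an edge of weight at most $2g_t+3N$. Its true length, and hence the linkage of the merge, is at most $2g_t+4N$. □

**Remark 2.** Kruskal's tree on $\Gamma$ has true weight at most $2\,\mathrm{MST}(D)+4N(n-1)$. Indeed, $t-1$ merges cannot place all of the $t$ lightest MST edges inside clusters, so $g_t$ is at most the length of the $t$-th. A factor of 2 thus lowers the additive MST error from the $\tilde\Theta(\rho n^{3/2}/\varepsilon)$ of Anonymous (2027) to $O(\rho n\log^2n/\varepsilon)$, under pure privacy.

### 6.2 Lower Bound

**Theorem 7.** *For single linkage and $1\le\alpha<2$, we have $E^*(\alpha)=\Omega\big((2-\alpha)\rho\sqrt{n\kappa}/\varepsilon\big)$.*

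*Proof.* Use the reduction of Section 4.2 with $k=\lfloor(n-1)/2\rfloor$, $M=2$ and $T_m=T=\lfloor\sqrt{k\min\{k,\kappa\}}/3456\rfloor$. Set $D_x(p,s_{m,a})=2G-ux_{m,a}$, and set all other distances to $2G$. All distances lie in $[G,2G]$.

Suppose $E<(2-\alpha)G$. As long as a point of value $T$ remains outside the hub's cluster, we have $g_t=G$, so the next merge has linkage less than $2G$. By induction, each such merge adds one singleton of positive value to the hub's cluster. Hence every point of value $T$ joins the hub before any point of value zero.

The selector thus succeeds, and Lemma 4.1(b) gives $E^*(\alpha)\ge(2-\alpha)G$. □

## 7 Conclusion

The choice of linkage changes the price of privacy exponentially. Polylogarithmic error needs no slack for average linkage, an arbitrarily small constant slack for complete linkage, and slack 2 for single linkage. The bound for average linkage without slack is tight up to constants, which we have not optimized. The exact powers of $\log n$ in the other entries of Table 1 remain open, as does the practical performance of the algorithms.

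## A Related Work

**Private hierarchical clustering.** The closest work is Anonymous (2027), from which we take the model, the additive error notion, and the idea of encoding data in the row of one hub. Its lower bounds for hierarchies concern single-linkage merge heights and a global objective. Imola et al. (2023), Deng et al. (2025) and Imola et al. (2026) study Dasgupta's objective on private similarity graphs. Meng et al. (2019) protect the computation of linkage clustering cryptographically, which is a different guarantee from privacy of the output.

**Private greedy algorithms.** Paying for only a few steps of a long greedy computation goes back to Gupta et al. (2010). The shift argument in Theorem 1 is the standard sparse vector proof, and the sum over epochs follows Dwork et al. (2010). Individual charging appears in Kaplan et al. (2021) and Cohen & Lyu (2023). Dhulipala et al. (2023) use one noisy threshold per vertex, and Ding et al. (2019) show that noisy gaps can be released at no extra cost. The use of slack to reduce the number of rounds of agglomerative clustering appears in Dhulipala et al. (2022). Using the triangle inequality to move edges away from high-degree vertices is classical (Fekete et al., 1997).

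**Lower bounds.** Lemma 4.1 is a fingerprinting argument in the tradition of Bun et al. (2014). Steinke & Ullman (2016) obtain the dependence on $\log(1/\delta)$ for marginals, and Steinke & Ullman (2017) obtain the logarithm of the number of candidates for selection. Theorem 3 needs both effects together, for blocks with unequal tolerances, so we give a direct proof.

## B Proof of the Selection Lower Bound

**High-level overview.** We hide a fair bit in each coordinate by adding geometric noise to it. Given that a coordinate is nonzero, its bit is biased towards one. A successful selector therefore points to biased bits. A product statistic detects these biases more strongly than privacy allows.

**Lemma B.1.** *Suppose a $(1,\delta')$-DP selector succeeds with probability at least $2/3$ on every input. Let $\gamma_m,\theta_m\in(0,1/2]$ satisfy*
$$\sum_m\gamma_m\theta_m=4,\qquad M\big(1-e^{-3\theta_mT_m}\big)^{M-1}\le\frac1{72}\quad\text{for all }m.\tag{3}$$
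*Then $\delta'\ge\exp(-9-\sum_m\gamma_m^2)$.*

*Proof.* Extend the selector to nonnegative integer inputs by truncating block $m$ at $T_m$. This preserves privacy. We will use the inequality $(1-t)/(1+t)\ge e^{-3t}$ for $0\le t\le1/2$.

Let $q_m=(1-\theta_m)/(1+\theta_m)$. Independently for each coordinate, draw fair bits $z_{m,a},z'_{m,a}$ and a variable $y_{m,a}$ with $\Pr[y_{m,a}=j]=(1-q_m)q_m^j$ for $j\ge0$. The inputs $x=y+z$ and $x'=y+z'$ are neighbors.

Let $P$ and $Q$ be the laws of $(y,z,z',J)$ when the selector runs on $x$ and on $x'$, respectively. Averaging the privacy inequality gives $P(S)\le eQ(S)+\delta'$ for every event $S$. Define

$$F=\prod_m\big(1+\gamma_m(2z_{m,J_m}-1)\big)\ge0.$$

Under $Q$, the bits $z$ are independent of $J$, so $\mathbb E_QF=1$. The measure $(P-eQ)_+$ has mass at most $\delta'$ and is dominated by $P$. By Cauchy–Schwarz,

$$\mathbb E_PF\le e+\sqrt{\delta'\,\mathbb E_PF^2}.\tag{4}$$

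**Second moment.** Under $P$, the selector sees only $x$. Given $(x,J)$, the bits $z_{m,a}$ are therefore independent. By Bayes' rule, $2z_{m,a}-1$ has conditional mean $(1-q_m)/(1+q_m)=\theta_m$ if $x_{m,a}\ge1$. It equals $-1$ if $x_{m,a}=0$. Consequently,

$$\mathbb E_PF^2\le\prod_m(1+2\gamma_m\theta_m+\gamma_m^2)\le\exp\Big(8+\sum_m\gamma_m^2\Big).\tag{5}$$

**First moment.** Call block $m$ *bad* if it contains a zero and no value at least $T_m$. We have $\Pr[x_{m,a}=0]=(1-q_m)/2\le\theta_m$ and $\Pr[x_{m,a}\ge T_m]\ge q_m^{T_m}\ge e^{-3\theta_mT_m}$. A union bound over the position of the zero, together with (3), shows that block $m$ is bad with probability at most $\theta_m/72$.

Thus $\sum_{m\text{ bad}}\gamma_m$ has mean at most $1/18$. By Markov's inequality it is at most $1/3$ with probability at least $5/6$. With probability at least $1/2$, this bound holds and the selector also succeeds. This event is determined by $(x,J)$, and on it a zero is selected only in bad blocks.

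A block contributes the factor $1+\gamma_m\theta_m$ to $\mathbb E_P[F\mid x,J]$ if its selected value is positive. Otherwise it contributes $1-\gamma_m\ge(1+\gamma_m\theta_m)e^{-3\gamma_m}$. Since $\ln(1+t)\ge3t/4$ for $0\le t\le1/4$, on the event above we have

$$\mathbb E_P[F\mid x,J]\ge\exp\Big(\frac34\sum_m\gamma_m\theta_m-3\sum_{m\text{ bad}}\gamma_m\Big)\ge e^2.$$

Hence $\mathbb E_PF\ge e^2/2$. Combining this with (4) and (5), and using $(e^2/2-e)^2>1/e$, proves the lemma. □

*Proof of Lemma 4.1.* In each case we give parameters that satisfy (3) with $\sum_m\gamma_m^2\le\kappa/4$. Lemma B.1 then forces $e^{2-\kappa}\ge e^{-9-\kappa/4}$, which is false for $\kappa\ge15$.

For (a), take $\gamma_m=1/2$ and $\theta_m=8/(mH_k)\le1/2$. Then $\sum_m\gamma_m\theta_m=4$ and $\sum_m\gamma_m^2=k/4\le\kappa/4$. Also $3\theta_mT_m=24T/H_k\le\frac12\ln M$. The second condition in (3) follows because, for $M\ge100$,
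$$M(1-M^{-1/2})^{M-1}\le Me^{-(M-1)/\sqrt M}\le\frac1{72}.$$

For (b), put $\kappa'=\min\{k,\kappa\}$. Take $\gamma_m=\frac12\sqrt{\kappa'/k}$ and $\theta_m=8/\sqrt{k\kappa'}$. Then $\sum_m\gamma_m\theta_m=4$ and $\sum_m\gamma_m^2=\kappa'/4$. The assumption on $T$ gives $\theta_m\le\theta_mT\le1/432$. Hence $2(1-e^{-3\theta_mT})\le6\theta_mT\le1/72$, as required. □
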